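# SUPPORT ESTIMATION ACROSS SPECTRAL GAPS UNDER REPLICATED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate the support of a density from data with additive errors of known distribution. The density lies between two known positive constants on an unknown subinterval of $[0,1]$ and vanishes elsewhere. The characteristic function of the errors is $O(|t|^{-\alpha})$, but needs to have this order only on a set of frequencies of lower density $\theta\in(0,1)$; it may vanish on the rest. Let $\alpha>1/2$. With one measurement per subject, the best exponent of $1/n$ that can be guaranteed is $1/(2\alpha+1/\theta)$. With two measurements, the rate $n^{-1/(4\alpha)}$ is attained however small $\theta$ is, and no fixed number of measurements guarantees a larger exponent for all $\theta$. For $\alpha\le1/2$, the corresponding exponent under replication is $1/(2\alpha+1)$. For some of these errors, the probability of a fixed interval cannot be estimated at any polynomial rate.

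*Key words and phrases:* Characteristic function, deconvolution, endpoint estimation, Hardy space, minimax lower bound, repeated measurements.

## 1. Model and Assumptions

In deconvolution with replicated measurements, one observes

$$Y_{j,k}=X_j+\varepsilon_{j,k},\qquad j=1,\dots,n,\quad k=1,\dots,m, \tag{1.1}$$

where $m$ is fixed and all $X_j,\varepsilon_{j,k}$ are independent. The $X_j$ have an unknown density $f_X$. The errors have a common known distribution with characteristic function $\varphi$. We write $g^{ft}(t)=\int e^{itx}g(x)dx$ and denote Lebesgue measure by $\lambda$.

The classical theory, as in Fan (1991), takes $\varphi$ to be free of zeros. Isolated zeros are treated by Hall and Meister (2007), Belomestny and Goldenshluger (2021), and Goldenshluger and Kim (2021). Meister and Neumann (2010) found that a second measurement can compensate for whole intervals of zeros, provided that

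$$\rho(t):=\sup_\tau|\varphi(\tau)\varphi(t-\tau)|\ge C(1+|t|)^{-\alpha}\quad\text{for all }t. \tag{1.2}$$

For support estimation without smoothness of $f_X$, they give the rates $n^{-1/2}$, $\{\log(n)/n\}^{1/2}$ and $n^{-1/(2\alpha+1)}$ for $\alpha<1/2$, $\alpha=1/2$ and $\alpha>1/2$, respectively.

Jumps and endpoints under standard Fourier conditions are studied by Neumann (1997), Goldenshluger, Tsybakov and Zeevi (2006), and Delaigle and Gijbels (2006). Goldenshluger and Tsybakov (2004) rely instead on the tails of the errors, and Meister (2006) on moments. Capitao-Miniconi, Gassiat and Lehéricy (2023) obtain logarithmic rates for multivariate supports under unknown noise.

Condition (1.2) requires every frequency to be recoverable. We ask how far this can be relaxed when only the support is wanted, and at what price. For $\alpha\ge0$ and $\theta\in(0,1]$, our conditions are as follows.

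**(E1)** For some $C_\varepsilon>0$, the set $E=\{t:|\varphi(t)|\ge C_\varepsilon(1+|t|)^{-\alpha}\}$ satisfies $\liminf_{T\to\infty}\lambda(E\cap[0,T])/T\ge\theta$.

**(E2)** $\sup_t(1+|t|)^{\alpha}|\varphi(t)|<\infty$.

Nothing further is assumed about the positions or lengths of the gaps in $E$. We know of no earlier polynomial rate under (E1).

The continuous and discrete uniform distributions satisfy both conditions, with $\alpha=1$ and $\alpha=0$. To produce arbitrary gaps, we modify example (d) of Meister and Neumann (2010). The average of two shifted Fejér densities,

$$f_*(x)=\frac{1-\sin(x/2)}{\pi(x-\pi)^2}+\frac{1+\sin(x/2)}{\pi(x+\pi)^2}\asymp\frac1{1+x^2},$$

has the Fourier transform $f_*^{ft}(t)=(1-2|t|)_+\cos(\pi t)$. For $\alpha>1/2$ and a set $\Lambda$ of positive integers, put

$$f_\varepsilon(x)=f_*(x)\Big\{1+c_0\sum_{j\in\Lambda}\xi_jj^{-\alpha}\cos(jx)\Big\}. \tag{1.3}$$

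By a theorem of Paley and Zygmund, a series $\sum\pm a_j\cos(jx)$ with $\sum a_j^2\log^2j<\infty$ converges uniformly for almost all signs; see Zygmund (1959, Section V.8). We fix such signs $\xi_j$, and take $c_0>0$ so small that the factor in braces lies in $[1/2,3/2]$. Then $f_\varepsilon$ is a bounded continuous density, and

$$\varphi(t)=f_*^{ft}(t)+\frac{c_0}2\sum_{j\in\Lambda}\xi_jj^{-\alpha}\{f_*^{ft}(t-j)+f_*^{ft}(t+j)\}. \tag{1.4}$$

At most one term is nonzero at any $t$. Hence (E2) holds, and (E1) holds for every $\theta$ below the lower density of $\Lambda$. We use two choices.

(a) *Slowly widening gaps.* For $\nu,\theta_1\in(0,1)$, let
$$\Lambda=\{j:\operatorname{dist}(j^\nu,\mathbb Z)\le\theta_1/2\}.$$
This set has density $\theta_1$, because $j^\nu$ is equidistributed modulo one.

(b) *Gaps that $m$ measurements cannot bridge.* With $\kappa=1/(8m)$, $D_1=16m$ and $D_{l+1}=2^{D_l}$, let
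$$\Lambda=\bigcup_{l\ge1}\{j:\kappa D_l<j\le\kappa D_{l+1},\ \operatorname{dist}(j,D_l\mathbb Z)\le\kappa D_l\}.$$

For the target density, we fix known constants $c_f>0$ and $c_{\max}>\max(1,c_f)$, and assume

**(S)** $c_f\mathbb 1_{[a,b]}\le f_X\le c_{\max}\mathbb 1_{[a,b]}$ for some unknown $S_X=[a,b]\subseteq[0,1]$.

These densities form the class $\mathcal S$. It consists of those members of the class of Meister and Neumann (2010) that vanish outside $[0,1]$. The minimax risk is

$$\mathcal R_{n,m}=\inf_{\widetilde S}\sup_{f_X\in\mathcal S}\mathbb E_{f_X}\lambda(\widetilde S\,\Delta\,S_X).$$

The role of the second measurement can be explained as follows. To locate $a$ from the left, it suffices to have a kernel that behaves well on a half-line, because $f_X$ vanishes on the other half. Functions with spectrum in $E$ approximate such a kernel on the half-line in $L_2$. Since $f_X$ is merely bounded, however, the bias is governed by the $L_1$ error. With single measurements, passing from $L_2$ to $L_1$ costs a power of the resolution that depends on $\theta$. With two measurements, an unbiased estimator $G(Y_{j,1})$ of $u(X_j)$ yields the unbiased estimator $G(Y_{j,1})G(Y_{j,2})$ of $u^2(X_j)$, and squaring turns an $L_2$ approximation into an $L_1$ approximation. Our lower bounds show that both resulting exponents are optimal in the worst case.

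## 2. Support Estimation

Put $\delta=c_f/(25c_{\max})$. We call bounded measurable functions $W_T:\mathbb R^m\to\mathbb R$, $T\ge T_0$, *boundary kernels with variance bound $V$* if

$$\int_0^1\big|\mathbb EW_T(x+\varepsilon_{1,1},\dots,x+\varepsilon_{1,m})-Te^{-Tx}\big|dx\le\delta, \tag{2.1}$$

$$\int_{-\infty}^\infty\mathbb EW_T^2(x+\varepsilon_{1,1},\dots,x+\varepsilon_{1,m})dx\le V(T), \tag{2.2}$$

and $V(T)/T$ is nondecreasing. We may assume that $T_0\ge c_{\max}$.

Given such kernels, we search for $a$ from coarse to fine scales. Form three disjoint groups of $\lfloor n/3\rfloor$ subjects. Let $\widehat\mu_T(y)$ be the median of the three group means of $W_T(Y_{j,1}-y,\dots,Y_{j,m}-y)$. Fix an integer $K\ge T_0$ with $e^{-K}\le\delta$, set $T_l=2^lT_0$, and let $L$ be the largest integer with $V(T_L)\le n$.

Start with $y_0=0$. For $l=1,\dots,L$, let $y_l$ be the first of the points

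$$y_{l-1}+j/T_l,\qquad j=0,\dots,2K,$$

at which $\widehat\mu_{T_l}\ge3c_f/25$, or the last of them if there is none. Put $\widehat a=y_L$.

Our conditions on the errors are invariant under reflection. Hence the same construction, applied to the data $1-Y_{j,k}$, gives an estimator $1-\widehat b$ of $1-b$. We take $\widehat S_{X,n}=[\widehat a,\widehat b]$, which is empty if $\widehat a>\widehat b$. In either case,
$$\lambda(\widehat S_{X,n}\Delta S_X)\le|\widehat a-a|+|\widehat b-b|.$$

**Lemma 2.1.** *For boundary kernels with variance bound $V$, we have $\sup_{f_X\in\mathcal S}\mathbb E_{f_X}|\widehat a-a|=O(1/T_L)$.*

The kernels come from one-sided approximation of $e_T(x)=(2T)^{1/2}e^{-Tx}\mathbb 1_{[0,\infty)}(x)$. Writing $\|\cdot\|$ for the $L_2(\mathbb R)$-norm, we have $\|e_T\|=1$.

**Lemma 2.2.** *Assume* (E1) *and let $0<\omega<\theta$. There are constants $R,C$ with the following property. For all sufficiently large $T$ and all $M\ge1$, there is a bounded real function $G_{T,M}\in L_2(\mathbb R)$, with Fourier transform supported in $[-RT,RT]$, such that $u(x)=\mathbb EG_{T,M}(x+\varepsilon_{1,1})$ satisfies*

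$$\int_0^\infty(u-e_T)^2\le M^{-\omega},\qquad\|G_{T,M}\|^2\le CT^{2\alpha}M^{1-\omega}.$$

The analytic content of this lemma is classical. It is a dual form of Carleman's method for recovering a Hardy function from part of the boundary; see Patil (1972), Kreĭn and Nudel'man (1975) and, for related extremal problems, Grabovsky and Hovsepyan (2021). Moitra and Saks (2013) use a similar duality to construct estimators in population recovery.

The choice $W_T=(T/2)^{1/2}G_{T,M}$, with $M=(T/\delta^2)^{1/\omega}$, leads to our first result.

**Theorem 2.1.** *Under* (E1), *we have $\mathcal R_{n,1}=O(n^{-1/\gamma})$ for every $\gamma>2\alpha+1/\theta$.*

With two measurements, we take

$$W_T(y_1,y_2)=G_{T/2,M}(y_1)\,G_{T/2,M}(y_2),\qquad M=(3/\delta)^{2/\omega}. \tag{2.3}$$

Here $M$ does not grow with $T$, so $\theta$ affects only the constants.

**Theorem 2.2.** *Under* (E1) *with any $\theta>0$, we have $\mathcal R_{n,2}=O\{n^{-1/(4\alpha+1)}\}$. If* (E2) *holds as well, then*

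$$\mathcal R_{n,2}=\begin{cases}O\{n^{-1/(2\alpha+1)}\},&\text{if }\alpha<1/2,\\ O[\{\log(n)/n\}^{1/2}],&\text{if }\alpha=1/2,\\ O\{n^{-1/(4\alpha)}\},&\text{if }\alpha>1/2.\end{cases}$$

*In the last case,* (E2) *may be replaced by $\varphi\in L_2(\mathbb R)$.*

The search can also be combined with the frequency splitting of Meister and Neumann (2010). On $\mathcal S$, this improves their rates for all $\alpha\le1/2$.

**Theorem 2.3.** *Under* (1.2) *with any $\alpha\ge0$, we have $\mathcal R_{n,2}=O\{n^{-1/(2\alpha+1)}\}$.*

**Remark 1.** Some restriction on $f_X$ outside $[0,1]$ is needed here. Let $\mathbb P(\varepsilon_{1,1}=l)=2^{-|l|}/3$ for $l\in\mathbb Z$, so that $\varphi\ge1/9$ and $\alpha=0$. With $c=c_{\max}$ and small $h>0$, put $p_i=c\mathbb 1_{[ih,\,ih+1/(2c)]}$ and
$$f_i(x)=p_i(x)+\frac{|p_1-p_0|(x-2)}{4ch},\qquad i=0,1.$$
Shifting all $m$ errors by $2$ changes their probability by a factor of at most $4^m$. The likelihood ratio for one subject is therefore uniformly $1+O(h)$, while the two supports differ by $2h$ inside $[0,1]$. Thus the rate $n^{-1/2}$ cannot be improved for these errors if arbitrary mass outside $[0,1]$ is admitted.

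## 3. Lower Asymptotic Risk Bounds

For two target densities $f_0,f_1$, let $g_0,g_1$ be the corresponding densities of $(Y_{1,1},\dots,Y_{1,m})$, and write $\mathrm{He}^2(g_0,g_1)=\frac12\int(\sqrt{g_0}-\sqrt{g_1})^2$. For the error density (1.3), put

$$Z=\big(\Lambda\cup\{0\}\cup(-\Lambda)\big)+[-\tfrac12,\tfrac12],\qquad\Phi(t)=(1+|t|)^{-2\alpha}\mathbb 1_Z(t).$$

Let $\Phi^{*m}$ be the $m$-fold convolution of $\Phi$; it is integrable since $\alpha>1/2$. The next lemma extends the weighted Parseval argument of Fan (1991) and Meister and Neumann (2010).

**Lemma 3.1.** *Let the errors have the density* (1.3). *Let $f_0,f_1$ be densities on $[0,1]$, and let $H$ be a real function with $\int(1+|x|)^m|H(x)|dx<\infty$. Then*

$$\mathrm{He}^2(g_0,g_1)\le\int|f_1-f_0-H|+C\sum_{l=0}^m\int\big|(H^{ft})^{(l)}(t)\big|^2\Phi^{*m}(t)dt, \tag{3.1}$$

$$\Phi^{*m}(t)\le C(1+|t|)^{-2\alpha}\{1+\operatorname{dist}(t,Z)\}^{1-2\alpha}, \tag{3.2}$$

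*where $C$ depends only on $m$ and $f_\varepsilon$.*

The main difficulty is to move an endpoint by a perturbation that is one-sided, bounded, and almost invisible on $Z$. We use an analytic multiplier that is very small on $Z$ and large in the gaps. Its oscillations spread the large part thinly over space, so that (S) is preserved. Analytic functions that are small on a finely fragmented boundary set but close to one inside are familiar from simultaneous approximation; see Khrushchev (1978).

**Lemma 3.2.** *Consider example* (a) *with $\alpha>1/2$. Let $\vartheta\in(\theta_1,1)$ and*

$$\gamma_1=2\alpha+1+\nu(1/\vartheta-1),\qquad\gamma_2=2\alpha(2-\nu).$$

*For every $m$ and all large $T$, there are $f_0,f_1\in\mathcal S$ whose supports differ by an interval of length $1/T$, and for which*

$$\mathrm{He}^2(g_0,g_1)=\begin{cases}O(T^{-\gamma_1}),&\text{if }m=1,\\O(T^{-\gamma_1}+T^{-\gamma_2}),&\text{if }m\ge2.\end{cases}$$

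Optimizing over $\nu$ gives our main lower bound.

**Theorem 3.1.** *Let $\alpha>1/2$ and $0<\theta<1$.*

(i) *For every positive $\gamma<2\alpha+1/\theta$, there is a bounded continuous error density satisfying* (E1) *and* (E2) *such that $\liminf_n n^{1/\gamma}\mathcal R_{n,1}>0$.*

(ii) *For every positive*
$$\gamma<2\alpha+\frac{2\alpha}{1+(2\alpha-1)\theta},$$
*there is a bounded continuous error density satisfying* (E1) *and* (E2) *such that $\liminf_n n^{1/\gamma}\mathcal R_{n,m}>0$ for every fixed $m$.*

Part (i) matches Theorem 2.1. The threshold in (ii) tends to $4\alpha$ as $\theta\downarrow0$, and it exceeds $2\alpha+1$ for every $\theta<1$. Losing any positive fraction of the frequencies can therefore destroy the rate of Meister and Neumann (2010), whatever the fixed number of replicates. By Theorem 2.1, losing a set of density zero never reduces its exponent.

For small $\alpha$, the following bound suffices.

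**Theorem 3.2.** *Let $0<\alpha\le1/2$. The density $f_\varepsilon(x)=|x|^{\alpha-1}e^{-|x|}/\{2\Gamma(\alpha)\}$ satisfies* (1.2), (E2), *and* (E1) *with $\theta=1$. For every fixed $m$ and all large $n$,*

$$\mathcal R_{n,m}\ge C(n\log n)^{-1/(2\alpha+1)}.$$

*For errors that vanish identically, which corresponds to $\alpha=0$, we have $\mathcal R_{n,m}\ge C/n$.*

Theorems 2.2, 3.1 and 3.2 together determine what can be guaranteed.

**Corollary 3.1.** *Fix $\alpha\ge0$ and $m$. Consider those $\gamma>0$ for which $\mathcal R_{n,m}=O(n^{-1/\gamma})$ holds for each error distribution that satisfies* (E2) *and, for some $\theta>0$,* (E1). *If $m\ge2$, their infimum is $\max(2\alpha+1,4\alpha)$. If $m=1$ and $\alpha>1/2$, there is no such $\gamma$.*

Our last result shows that polynomial rates for the support need not extend even to $P_{0,1/2}=\int_0^{1/2}f_X$.

**Theorem 3.3.** *Let $\alpha>1/2$ and $m\ge2$. The error density of example* (b) *satisfies* (E2) *and, for some $\theta>0$,* (E1). *Hence $\mathcal R_{n,2}=O\{n^{-1/(4\alpha)}\}$. However,* (1.2) *fails for every exponent and, with $m$ measurements per subject,*

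$$\limsup_{n\to\infty}\ n^{\eta}\inf_{\widetilde P}\sup_{f_X\in\mathcal S}\mathbb E_{f_X}(\widetilde P-P_{0,1/2})^2=\infty\qquad\text{for every }\eta>0.$$

**Remark 2.** Our optimality statements concern exponents and least favourable errors; particular errors may allow faster rates. For $m\ge2$, $\alpha>1/2$ and a *fixed* $\theta\in(0,1)$, we do not determine the critical value of $\gamma$. It lies between the threshold in Theorem 3.1(ii) and $\min(2\alpha+1/\theta,4\alpha)$. We also leave open whether Theorem 2.1 is sharp for $\alpha\le1/2$ and $\theta<1$.

## 4. Proofs

Throughout, $C$ denotes a generic positive constant. It may depend on the error distribution and on fixed parameters, but not on $n$, $T$ or $f_X$. For the lower bounds, we fix $c$ with $\max(1,c_f)<c<c_{\max}$.

We use the standard two-point argument. By Le Cam's inequality, the $n$-fold product densities satisfy
$$\int\min(g_0^{\otimes n},g_1^{\otimes n})\ge\tfrac12\{1-\mathrm{He}^2(g_0,g_1)\}^{2n};$$
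see Tsybakov (2009, Section 2.4). Hence, if $f_0,f_1\in\mathcal S$ and $\mathrm{He}^2(g_0,g_1)=O(1/n)$, then $\mathcal R_{n,m}$ is eventually at least a constant times the measure of the symmetric difference of their supports. Likewise, the minimax squared error for a real functional is at least a constant times the squared difference of its two values.

**Proof of Lemma 2.1.** Put $\eta=c_f/25=\delta c_{\max}$. For $0\le y\le a$, let
$$\mu_T(y)=\mathbb EW_T(Y_{1,1}-y,\dots,Y_{1,m}-y),\qquad d=T(a-y).$$
The function $f_X(y+\cdot)$ vanishes outside $[0,1]$, and $T(b-a)\ge T_0/c_{\max}\ge1$. So (2.1) gives

$$c_fe^{-d}(1-e^{-1})-\eta\le\mu_T(y)\le c_{\max}e^{-d}+\eta.$$

In particular,

$$\mu_T(y)\ge4\eta\ \text{ if }d\le1,\qquad\mu_T(y)\le2\eta\ \text{ if }d\ge K. \tag{4.1}$$

By (2.2), each summand of a group mean has variance at most $c_{\max}V(T)$. The median deviates by $\eta$ only if two of the three independent means do. For $l\le L$, Chebyshev's inequality therefore yields

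$$\mathbb P\{|\widehat\mu_{T_l}(y)-\mu_{T_l}(y)|\ge\eta\}\le C\{V(T_l)/n\}^2\le C(T_l/T_L)^2.$$

Let $\Omega_l$ be the event that this deviation is less than $\eta$ at all $y\in T_l^{-1}\mathbb Z\cap[0,a]$ with $a-y\le2K/T_l$. These are at most $2K+1$ nonrandom points, so $\mathbb P(\Omega_l^c)\le C(T_l/T_L)^2$.

We claim that $0\le a-y_l\le K/T_l$ on $\Omega_1\cap\dots\cap\Omega_l$. This is true for $l=0$. If it holds for $l-1$, then every candidate at step $l$ that does not exceed $a$ is covered by $\Omega_l$. The largest of these has $d<1$, so it passes the threshold $3\eta$ by (4.1). No candidate with $d\ge K$ passes. This proves the claim.

If $\Omega_l$ is the first event to fail, then $a$ and $\widehat a$ both lie in $[y_{l-1},y_{l-1}+4K/T_l]$. Consequently,

$$\mathbb E|\widehat a-a|\le\frac K{T_L}+C\sum_{l=1}^L\frac1{T_l}\Big(\frac{T_l}{T_L}\Big)^2=O(1/T_L).\qquad\square$$

**Proof of Lemma 2.2.** Choose $R$ with $(2\theta/\pi)\arctan R>\omega$. Put $E_T=E\cap[-RT,RT]$, which is symmetric, and $d_T(s)=\lambda(E\cap[0,Ts])/T$. Integration by parts gives

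$$\omega_T:=\int_{E_T}\frac{T\,dt}{\pi(T^2+t^2)}=\frac2\pi\Big\{\frac{d_T(R)}{1+R^2}+\int_0^R\frac{2s\,d_T(s)}{(1+s^2)^2}ds\Big\}.$$

Since $\liminf_T d_T(s)\ge\theta s$, Fatou's lemma shows that $\omega_T\ge\omega$ for large $T$.

In real $L_2(\mathbb R)$, let $\Pi$ be the orthogonal projection onto the functions with spectrum in $E_T$, and let $Q$ be multiplication by $\mathbb 1_{[0,\infty)}$. The operator $Q\Pi Q$ is nonnegative, so we may define

$$r=(I+MQ\Pi Q)^{-1}e_T,\qquad u=M\Pi r.$$

Then $Qr=r$ and $Qu=e_T-r$. Moreover,

$$v:=\langle r,e_T\rangle=\|r\|^2+M\|\Pi r\|^2.$$

The function

$$J(z)=\exp\Big(\frac{\log M}{2\pi i}\int_{E_T}\frac{dt}{t-z}\Big)$$

is bounded and analytic in the upper half-plane. Its boundary values satisfy $|J|^2=M$ a.e. on $E_T$ and $|J|=1$ a.e. elsewhere, and $|J(iT)|^2=M^{\omega_T}$.

By the Paley–Wiener theorem, the Fourier transform maps $L_2(0,\infty)$ onto the Hardy space $H^2$ of the upper half-plane. Hence $Jr^{ft}=g^{ft}$ for some $g\in L_2(0,\infty)$. Since $v=(2T)^{1/2}r^{ft}(iT)$, we obtain

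$$M^{\omega}v^2\le2T|g^{ft}(iT)|^2=|\langle g,e_T\rangle|^2\le\|g\|^2\le\|r\|^2+M\|\Pi r\|^2=v.$$

Thus $v\le M^{-\omega}$. It follows that $\|r\|^2\le M^{-\omega}$ and $\|u\|^2\le M^{1-\omega}$. Finally, set

$$G_{T,M}(y)=\frac1{2\pi}\int_{E_T}e^{-ity}\frac{u^{ft}(t)}{\varphi(-t)}dt.$$

This function is real and bounded, and $\mathbb EG_{T,M}(x+\varepsilon_{1,1})=u(x)$ by Fubini's theorem. By Plancherel's identity and (E1), $\|G_{T,M}\|\le C_\varepsilon^{-1}(1+RT)^\alpha\|u\|$. $\square$

**Proof of Theorem 2.1.** Define $\omega<\theta$ by $\gamma=2\alpha+1/\omega$. Take $W_T=(T/2)^{1/2}G_{T,M}$ with $M=(T/\delta^2)^{1/\omega}$. By the Cauchy–Schwarz inequality, the left side of (2.1) is at most $(T/2)^{1/2}M^{-\omega/2}\le\delta$. The left side of (2.2) equals

$$\|W_T\|^2\le CT^{2\alpha+1}M^{1-\omega}=O(T^\gamma).$$

Lemma 2.1 applies with $T_L\asymp n^{1/\gamma}$. $\square$

**Proof of Theorem 2.2.** Use (2.3) with $\omega=\theta/2$. Write $G=G_{T/2,M}$ and $u(x)=\mathbb EG(x+\varepsilon_{1,1})$. By independence, the expectation in (2.1) equals $u^2(x)$. Also, $e_{T/2}^2(x)=Te^{-Tx}$ for $x\ge0$. By the Cauchy–Schwarz inequality,

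$$\int_0^\infty|u^2-e_{T/2}^2|\le M^{-\omega/2}(2+M^{-\omega/2})\le\delta.$$

The Fourier transform of $G^2$ is bounded by $\|G\|^2$ and vanishes outside $[-RT,RT]$. The left side of (2.2) is therefore

$$\int\{\mathbb EG^2(x+\varepsilon_{1,1})\}^2dx=\frac1{2\pi}\int|(G^2)^{ft}|^2|\varphi|^2\le CT^{4\alpha}\int_{-RT}^{RT}|\varphi|^2.$$

The last integral is always $O(T)$, and it is $O(1)$ if $\varphi\in L_2(\mathbb R)$. Under (E2), it is $O(T^{1-2\alpha})$, $O(\log T)$ or $O(1)$ in the three respective cases. Lemma 2.1 now gives all the stated rates. $\square$

**Proof of Theorem 2.3.** Convolving $e^{-x}\mathbb 1_{[0,\infty)}(x)$ with a narrow Fejér kernel gives a density $w$, within $L_1$-distance $\delta$ of it, for which $w^{ft}$ has compact support. Let $\tau(t)$ be the first rational number, in a fixed enumeration, with $|\varphi(\tau)\varphi(t-\tau)|>\rho(t)/2$. Put

$$W_T(y_1,y_2)=\mathrm{Re}\,\frac1{2\pi}\int w^{ft}(-t/T)\frac{\exp[i\tau(t)y_1+i\{t-\tau(t)\}y_2]}{\varphi\{\tau(t)\}\varphi\{t-\tau(t)\}}dt.$$

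The expectation in (2.1) is $Tw(Tx)$, so (2.1) holds. Plancherel's identity in $x$, applied conditionally on the errors, bounds the left side of (2.2) by
$$C\int_{|t|\le CT}\rho(t)^{-2}dt=O(T^{2\alpha+1}).$$
The result follows from Lemma 2.1. $\square$

**Proof of Lemma 3.1.** Write $g_H(y)=\int H(x)\prod_kf_\varepsilon(y_k-x)dx$ and $g_1-g_0=g_H+\widetilde g$. Then $\int|\widetilde g|\le\int|f_1-f_0-H|$. Distinguishing whether or not $|\widetilde g|\le|g_H|$, we find

$$(\sqrt{g_1}-\sqrt{g_0})^2\le\min\Big\{\frac{(g_1-g_0)^2}{g_0},\,|g_1-g_0|\Big\}\le\frac{4g_H^2}{g_0}+2|\widetilde g|. \tag{4.2}$$

Since $f_\varepsilon\ge f_*/2$ and $f_0$ is concentrated on $[0,1]$, we have $g_0(y)\ge C\prod_k(1+y_k^2)^{-1}$. By Parseval's identity,

$$\int\frac{g_H^2}{g_0}\le C\sum_{A\subseteq\{1,\dots,m\}}\int_{\mathbb R^m}\Big|\Big(\prod_{k\in A}\frac\partial{\partial t_k}\Big)\Big\{H^{ft}(t_1+\dots+t_m)\prod_k\varphi(t_k)\Big\}\Big|^2dt,$$

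where the derivatives are weak ones. Each factor $\varphi(t_k)$ is differentiated at most once. By (1.4), $\varphi$ is Lipschitz and $|\varphi|^2+|\varphi'|^2\le C\Phi$ a.e. The product rule now gives (3.1).

Inequality (3.2) is clear for $m=1$. For $m\ge2$, consider the convolution integral over $t_1+\dots+t_m=t$. By symmetry, at the cost of a factor $m$, we may restrict it to $|t_1|\ge|t|/m$. There $\Phi(t_1)\le C(1+|t|)^{-2\alpha}$. Moreover, $t_1\in Z$ forces $|t_k|\ge\operatorname{dist}(t,Z)/m$ for some $k\ge2$. Integrating over $t_2,\dots,t_m$ proves (3.2). $\square$

**Proof of Lemma 3.2.** Fix $\theta_2\in(\theta_1,\vartheta)$, an integer $p\ge1+2(\gamma_1+\gamma_2)$, and $\eta\in(0,1)$ with

$$2^pc\eta<\min(c-c_f,\,c_{\max}-c). \tag{4.3}$$

Put $N=T^{\nu/2}$ and $\sigma=\log^2T$. All limits are taken as $T\to\infty$.

*Step 1: The multiplier.* Let $\mathcal A=\{e^{2\pi is}:|s|\le\theta_2/2\}$. Choose a continuous function $\chi\ge\mathbb 1_{\mathcal A}$ on the unit circle with mean $\bar\chi<\vartheta$. The Fejér means of $\bar\chi-\chi$ have mean zero and converge uniformly. Hence there is a polynomial $B$ with $B(0)=0$ and $\mathrm{Re}\,B<\vartheta-\mathbb 1_{\mathcal A}$ on the circle.

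By the maximum principle and continuity, $\mathrm{Re}\,B\le\vartheta'$ on a disc about the origin of radius greater than one, for some $\vartheta'<\vartheta$. Also, $\mathrm{Re}\,B\le\vartheta-1$ on a complex neighbourhood $U$ of $\mathcal A$. Define

$$A(z)=\exp\{B(z)\log(N)/\vartheta\}=\sum_{j\ge0}a_jz^j.$$

Using Cauchy's estimates for the coefficients, we have

$$a_0=1,\qquad\sum_j|a_j|\le CN^{\vartheta'/\vartheta}=o(N),\qquad|A|\le N^{1-1/\vartheta}\text{ on }U. \tag{4.4}$$

On the closed upper half-plane, with $0\le\arg z\le\pi$, put
$$\zeta(z)=\exp(2\pi iz^\nu),\qquad\zeta_*(z)=\overline{\zeta(-\bar z)}.$$
Both functions are continuous, analytic in the interior, and bounded by one. If $\mathrm{Re}\,z\ge0$, then $\arg(-\bar z)\in[\pi/2,\pi]$. So, for some $c_\nu>0$,

$$|\zeta_*(z)|\le\exp(-c_\nu|z|^\nu)\qquad\text{when }\mathrm{Re}\,z\ge0. \tag{4.5}$$

Our multiplier is

$$F(z)=A\{\zeta(z)\}\,\overline{A\{\zeta(-\bar z)\}}=\sum_{j,l\ge0}a_j\bar a_l\,\zeta(z)^j\zeta_*(z)^l. \tag{4.6}$$

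It is analytic and satisfies $F(-t)=\overline{F(t)}$ for real $t$. For large $T$, we have $|F|\le N^2\le T$.

*Step 2: A bounded one-sided perturbation.* Define $H_0$ and $H_1$ by

$$q(z)=\frac{z^{p-1}}{i(z+i\eta T)^p},\qquad H_0^{ft}(z)=(e^{iz/T}-1)q(z),\qquad H_1^{ft}=H_0^{ft}F.$$

These transforms belong to $H^2$ and are Hermitian on the real line. Thus $H_0$ and $H_1$ are real and vanish on $(-\infty,0)$.

Note that $1-t/(t+i\eta T)$ is the Fourier transform of the exponential density with rate $\eta T$. All convolution powers of this density are bounded by $\eta T$. Since $H_0^{ft}(t)=\mathbb 1_{[0,1/T]}^{ft}(t)\{t/(t+i\eta T)\}^p$, the binomial formula gives

$$\|H_0-\mathbb 1_{[0,1/T]}\|_\infty\le2^p\eta. \tag{4.7}$$

We next show that

$$\|H_1-H_0\|_\infty=o(1). \tag{4.8}$$

The function $H_1-H_0$ is the difference of two translates of the inverse Fourier transform of $q(F-1)$. By Hermitian symmetry and $L_2$-convergence of truncated Fourier integrals, it suffices to show that

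$$\int_0^{2^kT}e^{-itx}q(t)\{F(t)-1\}dt=o(1)$$

uniformly in $x\in\mathbb R$ and $k\in\mathbb N$. We insert (4.6) and use
$$|q(t)|+t|q'(t)|\le C/(t+T),\qquad t>0.$$
By (4.4) and (4.5), the terms with $l\ge1$ contribute at most

$$CN^2T^{-1}\int_0^\infty\exp(-c_\nu t^\nu)dt=O(T^{\nu-1}).$$

For the terms with $l=0$ and $j\ge1$, we use van der Corput's lemma (Stein (1993, Section VIII.1)): if $\psi$ is real and smooth, and $|\psi''|\ge\beta>0$ on $[S,2S]$, then

$$\Big|\int_S^{2S}e^{i\psi}q\Big|\le C\beta^{-1/2}\Big\{|q(2S)|+\int_S^{2S}|q'|\Big\}.$$

For $\psi(t)=2\pi jt^\nu-tx$, we may take $\beta=CS^{\nu-2}$, uniformly in $j\ge1$ and $x$. The resulting bound is $CS^{1-\nu/2}/(S+T)$. Its sum over $S=2^sT$, $s\in\mathbb Z$, is $O(T^{-\nu/2})=O(1/N)$. These terms therefore contribute $O(\sum_j|a_j|/N)=o(1)$, which proves (4.8).

Now put $H(x)=ce^{-\sigma x}H_1(x)$. By (4.7), (4.8) and $\sigma/T\to0$, after modification on a null set,

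$$\|H-c\mathbb 1_{[0,1/T]}\|_\infty\le2^pc\eta+o(1),\qquad|H(x)|\le Ce^{-\sigma x}\mathbb 1_{[0,\infty)}(x). \tag{4.9}$$

*Step 3: Fourier bounds.* We have $H^{ft}(t)=cH_1^{ft}(t+i\sigma)$. By Cauchy's estimates,

$$\Psi(t):=\max_{0\le l\le m}|(H^{ft})^{(l)}(t)|\le C\sup_{|z-t-i\sigma|\le1}|q(z)F(z)|.$$

The function $\Psi$ is even. If $|t|\le T^{1/2}$, then $|q(z)|\le CT^{-(p+1)/2}$ on this disc, so

$$\Psi(t)\le CT^{-(p-1)/2}\qquad\text{for }|t|\le T^{1/2}. \tag{4.10}$$

Let $t>T^{1/2}$, and put $\bar q(t)=t^{p-1}/(t+T)^p$. On the disc, we have $|q(z)|\le C\bar q(t)$. By (4.4) and (4.5), the second factor of $F$ has modulus at most $2$ there for large $T$. Furthermore,
$$|z^\nu-t^\nu|\le C\sigma T^{(\nu-1)/2}=o(1).$$
We distinguish two cases.

If $\operatorname{dist}(t^\nu,\mathbb Z)\le\theta_2/2$, then $\zeta(z)\in U$ throughout the disc. By (4.4) and (3.2),

$$\Psi^2(t)\Phi^{*m}(t)\le CN^{2-2/\vartheta}\,\bar q^2(t)\,t^{-2\alpha}.$$

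Otherwise, $|t^\nu-j^\nu|\ge(\theta_2-\theta_1)/2$ for every $j\in\Lambda$. The mean value theorem then gives $\operatorname{dist}(t,Z)\ge Ct^{1-\nu}$. For $m=1$, this means that $\Phi(t)=0$. For $m\ge2$, (3.2) yields

$$\Psi^2(t)\Phi^{*m}(t)\le CN^2\,\bar q^2(t)\,t^{-2\alpha-(1-\nu)(2\alpha-1)}.$$

By scaling, $\int_0^\infty\bar q^2(t)t^{-s}dt=CT^{-1-s}$ for $0\le s<2p-1$. This covers both cases. Since $N^2=T^\nu$, we obtain

$$\int\Psi^2\Phi^{*m}\le C\big(T^{-(p-1)}+T^{-\gamma_1}+\mathbb 1_{\{m\ge2\}}T^{-\gamma_2}\big). \tag{4.11}$$

*Step 4: The competing densities.* Let $b=1/T+1/c$, which is less than one for large $T$. Put

$$f_0=c\mathbb 1_{[1/T,b]},\qquad f_1=f_0+\Big(H-\frac1b\int_0^bH\Big)\mathbb 1_{[0,b]}.$$

Both functions integrate to one. By (4.9) and (4.10),

$$\int|f_1-f_0-H|=\Big|\int_0^bH\Big|+\int_b^\infty|H|\le|H^{ft}(0)|+2\int_b^\infty|H|=O\{T^{-(p-1)/2}\}. \tag{4.12}$$

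In particular, $|f_1-c|\le2^pc\eta+o(1)$ a.e. on $[0,b]$. By (4.3), both densities belong to $\mathcal S$, with supports $[1/T,b]$ and $[0,b]$. Inserting (4.11) and (4.12) into (3.1) completes the proof. $\square$

**Proof of Theorem 3.1.** We use example (a) with $\theta<\theta_1<\vartheta<1$, so that (E1) and (E2) hold.

For (i), take $\vartheta$ so close to $\theta$, and $\nu$ so close to one, that $\gamma_1\ge\gamma$.

For (ii), take

$$\nu=\frac{(2\alpha-1)\vartheta}{1+(2\alpha-1)\vartheta},\qquad\text{which gives}\qquad\gamma_1=\gamma_2=2\alpha+\frac{2\alpha}{1+(2\alpha-1)\vartheta}.$$

This is at least $\gamma$ when $\vartheta$ is close to $\theta$. The error density does not depend on $m$.

In both cases, Lemma 3.2 with $T=n^{1/\gamma}$ gives $\mathrm{He}^2(g_0,g_1)=O(1/n)$. The two-point argument yields the assertion. $\square$

**Proof of Theorem 3.2.** The conditions on the errors follow from
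$$\varphi(t)=(1+t^2)^{-\alpha/2}\cos(\alpha\arctan t)$$
and $\rho\ge|\varphi|$. Since $\mathcal R_{n,1}\ge\mathcal R_{n,2}$, we may assume that $m\ge2$. For a small fixed $\eta>0$ and $h\downarrow0$, put

$$f_0=c\mathbb 1_{[\eta h,\,\eta h+1/c]},\qquad H=c\mathbb 1_{[0,\eta h)}-\frac{c\eta}{1-\eta}\mathbb 1_{[\eta h,h]},\qquad f_1=f_0+H.$$

Then $\int H=0$, both densities lie in $\mathcal S$, and their supports differ by an interval of length $\eta h$. Without errors, the squared Hellinger distance is at most $\int|H|=O(h)$. This proves the last assertion.

For $\alpha>0$, we use the first inequality in (4.2), with $g_1-g_0=g_H$. By symmetry, it suffices to integrate over $|y_1|\le|y_2|\le\dots\le|y_m|$. The region $|y_2|\le2h$ contributes at most

$$\int|H|\cdot\{\mathbb P(|\varepsilon_{1,1}|\le3h)\}^2=O(h^{2\alpha+1}).$$

Let $|y_2|>2h$, and put $s=\min(|y_2|,1/c)$ and $J=\prod_{k\ge2}f_\varepsilon(y_k)$. For $x\in[s/2,s]$, we have $f_0(x)=c$ and $f_\varepsilon(y_k-x)\ge Cf_\varepsilon(y_k)$ for $k\ge2$. Hence $g_0(y)\ge CJsf_\varepsilon(|y_1|+s)$. If $|y_1|\le1$, then $|y_1|\le cs$, while $s=1/c$ otherwise. Thus

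$$g_0(y)\ge\begin{cases}CJs^\alpha,&|y_1|\le1,\\CJf_\varepsilon(y_1),&|y_1|>1.\end{cases}$$

If $|y_1|\le2h$, direct integration gives $|g_H(y)|\le CJh^\alpha$. If $|y_1|>2h$, we use $\int H=0$, the mean value theorem, and $|f_\varepsilon'(x)|\le(1+1/|x|)f_\varepsilon(x)$ to get
$$|g_H(y)|\le Ch^2(1+1/|y_1|)f_\varepsilon(y_1)J.$$

The region $|y_1|>1$ therefore contributes $O(h^4)$ to $\int g_H^2/g_0$. The remaining region contributes at most

$$C\int h^4(h+|y_1|)^{2\alpha-4}dy_1\int_{|y_2|>2h}s^{-\alpha}f_\varepsilon(y_2)dy_2=O\{h^{2\alpha+1}\log(1/h)\}.$$

The choice $h=(n\log n)^{-1/(2\alpha+1)}$ gives $\mathrm{He}^2(g_0,g_1)=O(1/n)$, as required. $\square$

**Proof of Theorem 3.3.** We first check that $\Lambda$ has positive lower density. Let $\kappa D_l<x\le\kappa D_{l+1}$ with $l$ large. If $x\ge4D_l$, then $\Lambda$ has at least
$$(x/D_l-2)\kappa D_l\ge\kappa x/2$$
elements up to $x$. If $x<4D_l$, the same bound for the preceding block, applied at $\kappa D_l$, gives at least $\kappa^2D_l/2\ge\kappa^2x/8$ elements. Hence (E1) and (E2) hold.

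Let $I_l=\{t:D_l/4\le|t|\le3D_l/4\}$. Every point of $Z$ with modulus at most $\kappa D_{l+1}-1$ lies within $\kappa D_l+1/2$ of $D_l\mathbb Z$. A sum of at most $m$ such points lies within $D_l/8+m/2<D_l/4$ of $D_l\mathbb Z$, and so avoids $I_l$. Therefore

$$\rho(D_l/2)\le CD_{l+1}^{-\alpha},\qquad\int_{I_l}\Phi^{*m}\le CD_{l+1}^{1-2\alpha}. \tag{4.13}$$

As $D_{l+1}=2^{D_l}$, both bounds decay faster than any power of $D_l$. In particular, (1.2) fails for every exponent.

Let $\psi$ be even, infinitely differentiable and supported in $(-1/(2c),1/(2c))$, with $\psi(0)>0$ and $|\psi|\le\min(c-c_f,c_{\max}-c)$. Put

$$f_0(x)=c\mathbb 1_{\{|x-1/2|\le1/(2c)\}},\qquad H(x)=\psi(x-\tfrac12)\sin\{D_l(x-\tfrac12)/2\}.$$

Then $f_0$ and $f_1=f_0+H$ belong to $\mathcal S$. Integration by parts shows that their values of $P_{0,1/2}$ differ by $\{2\psi(0)+o(1)\}/D_l$.

Fix any positive integer $s$. Since $\psi^{ft}$ is a Schwartz function, $H^{ft}$ and its first $m$ derivatives are $O(D_l^{-s})$, uniformly outside $I_l$. By (3.1) and (4.13), we have $\mathrm{He}^2(g_0,g_1)=O(D_l^{-s})$. Along the sample sizes $n=D_l^s$, the minimax squared error is therefore at least $CD_l^{-2}=Cn^{-2/s}$. Taking $s>2/\eta$ proves the assertion. $\square$
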